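# A Consistent Example of a Banach Space of Density ℵ₂ without Support Sets

Claude

*Autonomous unpublished manuscript*

We show that it is consistent with ZFC that there is a Banach space of density $\aleph_2$ in which every nonempty closed convex set has nonempty quasi-relative interior. Equivalently, the space has no support set in the sense of Rolewicz. Todorcevic proved that every $C(K)$ space of density greater than $\aleph_1$ has a support set, and asked whether the same holds for all Banach spaces. It follows that his question is independent of ZFC.

The space is an isometric predual of $\ell_1(\omega_2)$. Its compactly epi-Lipschitzian closed convex sets are characterized by finite codimension together with a support property. The domains of its proper closed convex functions all have nonempty quasi-relative interior.

*Keywords:* Quasi-relative interior, support set, compactly epi-Lipschitzian set, semi-biorthogonal system, forcing

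## 1. Introduction

The quasi-relative interior of a convex set consists of the points at which the set has no proper supporting hyperplane. Borwein and Lewis [2] made it the basis of a duality theory for convex programs whose constraint sets have empty interior. The theory applies when such points exist, as they do for nonempty closed convex sets in separable Banach spaces.

Borwein, Lucet and Mordukhovich [3] met this restriction in their study of compactly epi-Lipschitzian (CEL) convex sets. Their second proof that these sets have finite codimension needs a quasi-relative interior point [3, Proposition 2.19]. They observe that the positive cone of $\ell_p(\mathbb R)$, a space of density continuum, has no such point [3, Remark 2.20]. This raises the question whether large density alone produces such sets.

A nonempty closed convex set with empty quasi-relative interior is called a *support set*. Rolewicz [10] asked whether every nonseparable Banach space contains one. Borwein and Vanderwerff [4] showed that a space contains one exactly when it has an uncountable semi-biorthogonal system. Todorcevic [13] obtained a positive answer under Martin's Maximum. Koszmider [8] and Lopez-Abad and Todorcevic [9] constructed consistent counterexamples.

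These counterexamples have density $\aleph_1$. For spaces of continuous functions this is unavoidable: Todorcevic [13] proved in ZFC that every $C(K)$ space of larger density has a support set. He posed the following problem, which is repeated in the survey [6].

> Must a Banach space of density greater than $\aleph_1$ contain a support set?

The closest result we know at larger density is due to Brech and Koszmider [5]. They forced a $C(K)$ space of density $\aleph_2$ without uncountable biorthogonal systems. By Todorcevic's theorem, their space does contain a support set.

Our aim is to settle this problem. Theorem 2.2 gives a consistent counterexample of density $\aleph_2$. The answer is positive under the continuum hypothesis, so the problem is independent of ZFC.

The construction draws on several earlier ideas. Building a norm by amalgamating finite dimensional pieces goes back to Shelah [11] and was developed for preduals of $\ell_1(\omega_1)$ in [9]. Controlling a finite forcing on $\omega_2$ by an auxiliary function of pairs is due to Baumgartner and Shelah [1]. Our auxiliary function is modelled on the strong property $\Delta$ of [5], and we add it by Todorcevic's method of side conditions [12].

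The main new step is Lemma 2.9. On $\omega_1$, the common part of two pieces can be taken to be an initial segment. The remaining functionals of one piece vanish there, so they can be continued to the other piece with the opposite sign. On $\omega_2$ they need not vanish on the common part. They must then be reflected about a nonzero functional, which increases their norms. We keep a fixed reserve of norm for this purpose and show that the amalgamation does not use it up.

Section 2 states and proves the main theorem. Section 3 derives a converse to the support theorem for CEL sets in [3]. Section 4 treats convex functions and the generalized Slater condition. All Banach spaces are real, and an ordinal is identified with the set of its predecessors. For standard facts on forcing we refer to [7].

## 2. A large Banach space without support sets

### 2.1. The main theorem: statement and comments

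**Definition 2.1.** Let $C$ be a convex subset of a Banach space $X$.

(i) A point $x\in C$ is a *proper support point* of $C$ if some $\varphi\in X^*$ satisfies $\varphi(x)=\inf\varphi(C)<\sup\varphi(C)$.

(ii) The remaining points of $C$ form its *quasi-relative interior* $\operatorname{qri}C$.

(iii) The set $C$ is a *support set* if it is nonempty and closed and $\operatorname{qri}C=\emptyset$.

**Theorem 2.2.** *If ZFC is consistent, then it is consistent that $2^{\aleph_0}=\aleph_2$ and that there is a Banach space $X$ with the following properties.*

(i) *The density of $X$ is $\aleph_2$, and $X^*$ is isometric to $\ell_1(\omega_2)$.*

(ii) *For every family $(x_i,\varphi_i)_{i<\omega_1}$ in $X\times X^*$ and every $\varepsilon>0$, there are $i<j$ with*
$$|5\varphi_i(x_j)-6\varphi_j(x_i)+\varphi_i(x_i)|<\varepsilon. \tag{2.1}$$

(iii) *Every nonempty closed convex subset of $X$ has nonempty quasi-relative interior.*

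**Remark 2.3.** A space without support sets has cardinality at most $2^{\aleph_0}$, so the density in the theorem is the largest possible in its model. We recall the known argument.

Suppose that no countable set of functionals separates points. Then the common kernel of any countable set of functionals is nonseparable, and recursion gives a biorthogonal system $(x_i,\varphi_i)_{i<\omega_1}$. Let $C$ be the closed convex hull of the $x_i$. Each point of $C$ lies in the closed convex hull of countably many $x_i$, so $\varphi_j$ properly supports $C$ there for all large $j$. Thus $C$ is a support set.

Under the continuum hypothesis, every space of density greater than $\aleph_1$ therefore has a support set. This gives the following.

**Corollary 2.4.** *If ZFC is consistent, it neither proves nor refutes that every Banach space of density greater than $\aleph_1$ has a support set.*

**Remark 2.5.** We note three further points.

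- Property (iii) passes to closed subspaces, by the Hahn–Banach theorem, and to quotients, by taking preimages.
- The space $X$ is Asplund, since $\ell_1(\omega_2)$ has the Radon–Nikodým property. By Todorcevic's theorem, no subspace of a quotient of $X$ is isomorphic to a $C(K)$ space of density $\aleph_2$.
- We do not know whether a space of density $\aleph_3$ or more can have property (iii).

### 2.2. Proof of the main theorem: outline and convexity

We first assemble the theorem from the results proved below.

*Proof of Theorem 2.2.* Start in the constructible universe, which satisfies GCH and contains a Kurepa tree [7]. Proposition 2.7 gives a cardinal preserving extension with a coloring that has property (U), defined in Subsection 2.3. Over this model, Proposition 2.10 gives a ccc extension with a space satisfying (i) and (ii). Lemma 2.6 then yields (iii).

Both forcings have size $\aleph_2$ and satisfy the $\aleph_2$-chain condition. Counting names gives $2^{\aleph_0}\le\aleph_2$, and Remark 2.3 gives equality. □

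The recursion in the next proof is the construction of a semi-biorthogonal system from [4].

**Lemma 2.6.** *A Banach space with property* (ii) *has property* (iii).

*Proof.* Let $C$ be a support set, translated so that $x_0:=0\in C$. Suppose that $0<i<\omega_1$ and that $x_j\in C$ has been chosen for all $j<i$. Take $t_j>0$ with $\sum_{j<i}t_j=1$ and $\sum_{j<i}t_j\|x_j\|<\infty$. Then $z:=\sum_{j<i}t_jx_j$ belongs to $C$.

Let $\varphi_i$ properly support $C$ at $z$. Since every $t_j$ is positive, $\varphi_i$ attains its minimum over $C$ at every $x_j$ with $j<i$. This minimum is $\varphi_i(x_0)=0$. After scaling $\varphi_i$, choose $x_i\in C$ with $\varphi_i(x_i)=1$.

For $0<i<j$ we now have $\varphi_i(x_j)\ge0$ and $\varphi_j(x_i)=0$. So the left side of (2.1) is at least $1$ for all such $i,j$, contrary to (ii). □

### 2.3. Proof of the main theorem: a coloring of pairs

We need a function $w:[\omega_2]^2\to\omega_1$ with the following property.

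**(U)** Let $(a_i)_{i<\omega_1}$ be pairwise disjoint finite subsets of $\omega_2$, and let $(\nu_i)_{i<\omega_1}$ be countable ordinals. Then there are $i<j$ such that $w(\alpha,\beta)>\nu_i$ for all $\alpha\in a_i$ and $\beta\in a_j$.

**Proposition 2.7.** *Assume CH and that there is a Kurepa tree. Then some proper forcing of size $\aleph_2$ with the $\aleph_2$-chain condition adds a function with property* (U).

*Proof.* Number the nodes on each level of the tree by integers, and take $\aleph_2$ cofinal branches. This gives functions $k_\alpha:\omega_1\to\omega$, for $\alpha<\omega_2$, any two of which differ at all sufficiently large arguments.

A *marker* is a pair $(M,\nu)$, where $M\subset\omega_2$ is countable, $0<\nu<\omega_1$, and
$$k_\alpha(\mu)\ne k_\beta(\mu)\quad\text{for all distinct }\alpha,\beta\in M\text{ and all }\mu\ge\nu.$$
A condition of $\mathbb P$ is a triple $p=(D_p,w_p,\mathcal N_p)$. Here $D_p\subset\omega_2$ is finite, $w_p:[D_p]^2\to\omega_1$, and $\mathcal N_p$ is a finite set of markers. We require
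$$w_p(\alpha,\beta)<\nu\quad\text{whenever }(M,\nu)\in\mathcal N_p\text{ and }\alpha,\beta\in M\cap D_p\text{ are distinct}. \tag{2.2}$$
A stronger condition extends all three coordinates.

By CH, $|\mathbb P|=\aleph_2$. Any point can be added to $D_p$ by giving the new pairs color $0$. So the generic function $w$ is defined on all of $[\omega_2]^2$.

*Step 1: The $\aleph_2$-chain condition.* Let $S_p$ be the union of $D_p$ and the sets $M$ occurring in $\mathcal N_p$. It is countable. By CH, any $\aleph_2$ conditions include $\aleph_2$ whose sets $S_p$ form a $\Delta$-system, with root $S$ say. Two of these, $p$ and $q$, have $D_p\cap S=D_q\cap S$ and agree on the pairs from this set.

Take their union and color the new pairs $0$. A marker of $p$ contains no point of $D_q\setminus D_p$, and a marker of $q$ contains no point of $D_p\setminus D_q$. Hence (2.2) holds.

*Step 2: Amalgamation over a model.* Let $\chi$ be a large regular cardinal. Let $N\prec H(\chi)$ be countable and contain $\mathbb P$ and $(k_\alpha)_{\al<\omega_2}$. Put $\delta=N\cap\omega_1$. By elementarity, $(N\cap\omega_2,\delta)$ is a marker.

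Suppose that this marker belongs to $\mathcal N_q$, and that $q\in E$, where $E\subset\mathbb P$ and $E\in N$. Put $R=D_q\cap N$. We claim that there is $r\in E\cap N$ with $D_r\cap D_q=R$ and with the following property. For every $\mu<\delta$, some common extension of $q$ and $r$ gives color $\mu$ to all pairs between $D_r\setminus R$ and $D_q\setminus R$.

By (2.2), the restriction of $w_q$ to $[R]^2$ belongs to $N$. Let $n=|D_q\setminus R|$. Let $E'\in N$ consist of the $r\in E$ such that $R\subset D_r$, $|D_r\setminus R|=n$, and $w_r=w_q$ on $[R]^2$.

Every countable $A\subset\omega_2$ that belongs to $N$ is contained in $N$. So $q$ witnesses that some $r\in E'$ has $(D_r\setminus R)\cap A=\emptyset$. By elementarity, such an $r$ exists for every countable $A\subset\omega_2$. Hence $N$ contains a sequence $(r_i)_{i<\omega_1}$ in $E'$ for which the sets $D_{r_i}\setminus R$ are pairwise disjoint. Enumerate these sets as $\{\alpha_{i,1}<\dots<\alpha_{i,n}\}$.

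Call a marker $(M,\nu)\in\mathcal N_q$ *low* if $\nu<\delta$. Choose $\nu^*<\delta$ above the ordinals $\nu$ of all low markers. There is an infinite set $I\in N$ on which
$$i\longmapsto\big(k_{\alpha_{i,1}}(\nu^*),\dots,k_{\alpha_{i,n}}(\nu^*)\big)$$
is constant. For each low marker $(M,\nu)$ and each $l\le n$, at most one $i\in I$ has $\alpha_{i,l}\in M$. Since $I\cap N$ is infinite, we can choose $r=r_i\in N$ so that $D_r\setminus R$ misses every low marker.

As $D_r\subset N$, we have $D_r\cap D_q=R$. Take the union of $q$ and $r$ and color the new pairs $\mu$. We check (2.2) for the three kinds of marker.

- A marker of $r$ is contained in $N$, so it misses $D_q\setminus R$.
- A low marker of $q$ misses $D_r\setminus R$.
- Any other marker of $q$ has $\nu\ge\delta$, and all colors added to $q$ are less than $\delta$.

This proves the claim.

*Step 3: Properness.* Given $p\in N$, let $p'$ be $p$ with the marker $(N\cap\omega_2,\delta)$ added. It is a condition because the colors of $p$ lie in $N$. If $E\in N$ is dense, every extension of $p'$ has an extension $q\in E$. By Step 2, $q$ is compatible with a member of $E\cap N$. Thus $p'$ is $(N,\mathbb P)$-generic.

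*Step 4: Property* (U). Suppose that $p$ forces $(\dot a_i)$ and $(\dot\nu_i)$ to be as in (U). Take $N$ containing $p$ and these sequences of names. Choose $q\le p'$ that decides $\dot\nu_\delta$ and forces $\dot a_\delta=b$, where $b\subset D_q$.

Then $b\cap N=\emptyset$. Otherwise, for a generic filter $G$ containing $q$, a point of $b\cap N$ would define $\delta$ in $N[G]$, as the unique index of a set containing that point. But $N[G]\cap\omega_1=\delta$, since $q$ is $(N,\mathbb P)$-generic.

Put $R=D_q\cap N$. Let $E$ consist of the conditions $r$ for which there are $i,\nu<\omega_1$ and $a\subset D_r\setminus R$ such that $r$ forces $\dot a_i=a$ and $\dot\nu_i=\nu$. Then $q\in E\in N$. Take $r\in E\cap N$ from Step 2, with witnesses $i,\nu,a\in N$. In particular $i<\delta$ and $\nu+1<\delta$. The common extension with $\mu=\nu+1$ forces the conclusion of (U) for the indices $i<\delta$. □

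We now convert the coloring into a set mapping.

**Lemma 2.8.** *Assume that a function with property* (U) *exists. Then one can assign a countable set $f(\alpha,\beta)=f(\beta,\alpha)\subset\omega_2$ to each pair of distinct ordinals below $\omega_2$ so that the following holds.*

*Let $(D_i)_{i<\omega_1}$ be a $\Delta$-system of finite subsets of $\omega_2$ of equal size, with root $R$. Then there are $i<j$ such that $a=D_i$ and $b=D_j$ satisfy:*

(a) *$f(\rho,\rho')\cap(a\cup b)\subset R$ for distinct $\rho,\rho'\in R$;*

(b) *$a\cap\alpha\subset f(\alpha,\beta)$ for $\alpha\in a\setminus R$ and $\beta\in b\setminus R$;*

(c) *$a\cap\rho\subset f(\rho,\beta)$ for $\rho\in R$ and $\beta\in b\setminus R$ with $\beta<\rho$;*

(d) *for each $l$, the $l$-th element of $a\setminus R$ is smaller than the $l$-th element of $b\setminus R$.*

*Proof.* Fix injections $e_\gamma:\gamma\to\omega_1$ for $\gamma<\omega_2$. For $\alpha<\beta$ put $d(\alpha,\beta)=\max\{w(\alpha,\beta),e_\beta(\alpha)\}$ and
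$$f(\alpha,\beta)=\{\xi<\alpha:e_\alpha(\xi)\le d(\alpha,\beta)\}\cup\{\xi<\beta:e_\beta(\xi)\le d(\alpha,\beta)\}.$$
This set is countable.

Given $(D_i)$, let $\nu_i<\omega_1$ bound all values $e_\alpha(\xi)$ with $\xi<\alpha$ in $D_i$. The sets $D_i\setminus R$ are pairwise disjoint, so discarding countably many indices secures (a) for all pairs. An injective $\omega_1$-sequence of ordinals has an increasing subsequence of length $\omega_1$. Finitely many refinements therefore secure (d) for all $i<j$.

For fixed $\nu<\omega_1$, only countably many $j$ admit $\rho\in R$ and $\beta\in(D_j\setminus R)\cap\rho$ with $e_\rho(\beta)\le\nu$. By recursion we refine once more, so that $e_\rho(\beta)>\nu_i$ for all $i<j$, all $\rho\in R$ and all $\beta\in(D_j\setminus R)\cap\rho$. This gives (c) for all $i<j$.

Finally, apply (U) to the remaining sets $D_i\setminus R$ and ordinals $\nu_i$. The pair obtained satisfies (b). □

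### 2.4. Proof of the main theorem: amalgamation with reflection

Fix $f$ as in Lemma 2.8. Let $D\subset\omega_2$ be finite. Call $B\subset D$ *closed in $D$* if $f(\alpha,\beta)\cap D\subset B$ for all distinct $\alpha,\beta\in B$. In that case $B\cap D'$ is closed in $D'$ for every $D'\subset D$.

A *triangular matrix on $D$* is a family of functions $h_\xi:D\to\mathbb Q$, for $\xi\in D$, with $h_\xi(\xi)=1$ and $h_\xi(\eta)=0$ for $\eta<\xi$. If $B\subset D$ and $g$ is a real function whose domain contains $B$, there is a unique expansion
$$g|_B=\sum_{\eta\in B}c_\eta\,h_\eta|_B .$$
We put $\|g\|_B=\sum_{\eta\in B}|c_\eta|$. This number depends only on $g|_B$ and on the entries of the matrix in $B\times B$. Triangularity gives the following rule.

**(T)** If $P$ is an initial segment of $B$, the coefficients $c_\eta$ with $\eta\in P$ depend only on $g|_P$. If $g|_P=0$, these coefficients vanish and $\|g\|_B=\|g\|_{B\setminus P}$.

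A condition of the forcing $\mathbb S$ is a triangular matrix $p=(h^p_\xi)$ on a finite set $D_p\subset\omega_2$ such that
$$\|h^p_\xi\|_B\le\tfrac12\quad\text{whenever $B$ is closed in $D_p$ and }\xi\in D_p\setminus B. \tag{2.3}$$
For such $B$ we have $\|h^p_\xi\|_B\le1$ for every $\xi\in D_p$. Therefore
$$\|g\|_B\le\|g\|_{D_p}\quad\text{for all }g. \tag{2.4}$$

We write $q\le p$ if $D_q\supset D_p$, the matrix of $q$ extends that of $p$, and
$$\|h^q_\xi\|_{D_p}\le\tfrac45\quad\text{for }\xi\in D_q\setminus D_p. \tag{2.5}$$
This implies $\|g\|_{D_p}\le\|g\|_{D_q}$ for all $g$, so the relation is transitive.

Any $\gamma\notin D_p$ can be added to a condition by putting zeros in its row and column, off the diagonal. For $\xi\in D_p$ we then have $\|h_\xi\|_B=\|h_\xi\|_{B\setminus\{\gamma\}}$, while $h_\gamma$ vanishes on $D_p$. So (2.3) and (2.5) hold.

Conditions $p$ and $q$ are *twins* if there is an increasing bijection $\pi:D_p\to D_q$ that fixes $D_p\cap D_q$ pointwise and satisfies $h^q_{\pi\xi}(\pi\eta)=h^p_\xi(\eta)$ for all $\xi,\eta\in D_p$.

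**Lemma 2.9.** *Let $p$ and $q$ be twins. Suppose that $a=D_p$, $b=D_q$ and $R=a\cap b$ satisfy* (a)–(d) *of Lemma 2.8. Then $p$ and $q$ have a common extension $(h_\xi)$ on $a\cup b$ such that*
$$5h_\xi(\pi\eta)-6h_{\pi\xi}(\eta)+h_\xi(\eta)=0\quad\text{for all }\xi,\eta\in a. \tag{2.6}$$

*Proof.* *Step 1: The matrix.* The two matrices agree on $R\times R$. If $g|_R=\sum_{\rho\in R}c_\rho h^p_\rho|_R$, put
$$T_ag=\sum_{\rho\in R}c_\rho h^p_\rho,\qquad T_bg=\sum_{\rho\in R}c_\rho h^q_\rho .$$
These are functions on $a$ and $b$ that extend $g|_R$. They satisfy
$$(T_bg)\circ\pi=T_ag,\qquad \|T_ag\|_a=\|T_bg\|_b=\|g\|_R .$$

Keep all entries of $p$ and $q$, and complete the matrix by
$$h_\xi|_a=T_ah^q_\xi\quad(\xi\in b\setminus R),\qquad
h_\xi|_b=\tfrac65\,T_bh^q_{\pi\xi}-\tfrac15\,h^q_{\pi\xi}\quad(\xi\in a\setminus R). \tag{2.7}$$
On $R$ these formulas agree with the existing entries. By (T), the terms $T_ah^q_\xi$ and $T_bh^q_{\pi\xi}$ involve only rows indexed by $\rho>\xi$. By (d), $\pi\xi>\xi$ for $\xi\in a\setminus R$. So the new matrix is triangular.

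For $\xi\in R$, the three entries in (2.6) are equal. For $\xi\in a\setminus R$, formula (2.7) gives
$$h_\xi(\pi\eta)=\tfrac65(T_ah^q_{\pi\xi})(\eta)-\tfrac15h_\xi(\eta)=\tfrac65h_{\pi\xi}(\eta)-\tfrac15h_\xi(\eta).$$
Thus (2.6) holds.

By (a), $R$ is closed in $b$. Hence (2.3) for $q$ gives
$$\|h_\xi\|_a\le\tfrac12\quad(\xi\in b\setminus R),\qquad
\|h_\xi\|_b\le\tfrac65\cdot\tfrac12+\tfrac15=\tfrac45\quad(\xi\in a\setminus R). \tag{2.8}$$
This proves (2.5) for both $p$ and $q$.

It remains to prove (2.3). Let $B$ be closed in $a\cup b$, and let $\xi\in(a\cup b)\setminus B$. Put $B^+=\{\eta\in B:\eta>\xi\}$. By (T), $\|h_\xi\|_B=\|h_\xi\|_{B^+}$. There are three cases.

*Step 2: The case $B^+\subset a$.* By (T), $\|h_\xi\|_B=\|h_\xi\|_{B\cap a}$, and $B\cap a$ is closed in $a$. If $\xi\in a$, the bound follows from (2.3) for $p$. Otherwise it follows from (2.4) and (2.8).

*Step 3: The case $B^+\subset b$.* If $\xi\in b$, use (2.3) for $q$ in the same way. So let $\xi\in a\setminus R$, and put $\xi'=\pi\xi$. On $b$ we have $h_\xi=\frac65g-\frac15h_{\xi'}$, where
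$$g=T_bh_{\xi'}=\sum_{\rho\in R,\ \rho>\xi}c_\rho\,h_\rho|_b,\qquad \sum_\rho|c_\rho|\le\tfrac12 .$$
For $\eta\in b$ with $\eta>\xi$, rule (T) gives $\|h_\eta\|_{B^+}=\|h_\eta\|_{B\cap b}$. This number is $1$ if $\eta\in B$, and at most $\frac12$ otherwise.

Put $P=B^+\cap R$. If $P=\emptyset$, then $\|g\|_{B^+}\le\frac14$, and so
$$\|h_\xi\|_{B^+}\le\tfrac65\cdot\tfrac14+\tfrac15=\tfrac12 .$$

Suppose that $P\ne\emptyset$. No $\beta\in B\cap(b\setminus R)$ lies below a point $\rho\in P$, since (c) would then put $\xi\in a\cap\rho$ into $B$. This has two consequences. First, $P$ is an initial segment of $B^+$. Second, $\xi'\notin B$, because $\xi'<\pi\rho=\rho$ for $\rho\in P$.

Expand functions over $B^+$. By the *mass* of a function on a subset of $B^+$ we mean the sum of the absolute values of its coefficients there. Since $g=h_{\xi'}$ on $P$, rule (T) shows that they have the same coefficients on $P$. Let $m$ be their common mass on $P$. Let $u$ and $v$ be the masses of $g$ and $h_{\xi'}$, respectively, on $B^+\setminus P$. As $\xi'\notin B$,
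$$m+v\le\tfrac12. \tag{2.9}$$

Put $t=\sum_{\rho\in P}|c_\rho|$ and $t'=\sum_{\rho\notin P}|c_\rho|$. The function $\sum_{\rho\notin P}c_\rho h_\rho$ has total mass at most $t'/2$. Its mass on $B^+\setminus P$ is $u$. If $s$ is its mass on $P$, then $s+u\le t'/2$ and $m\le t+s$. Therefore
$$m+2u\le t+s+2u\le t+t'\le\tfrac12. \tag{2.10}$$

On $P$, the coefficients of $h_\xi$ are those shared by $g$ and $h_{\xi'}$. From (2.9) and (2.10) we obtain
$$\|h_\xi\|_{B^+}\le m+\tfrac65u+\tfrac15v\le m+\left(\tfrac35+\tfrac15\right)\left(\tfrac12-m\right)\le\tfrac12 .$$

*Step 4: The case where $B^+$ meets both $a\setminus R$ and $b\setminus R$.* Let $\alpha=\max(B\setminus b)$, so that $\alpha>\xi$. By (b), $a\cap\alpha\subset B$. Hence $\xi\in b\setminus R$.

By (2.3) for $q$, there are numbers $c_\eta$, for $\eta\in B\cap b$, with $\sum|c_\eta|\le\frac12$ such that
$$z:=h_\xi-\sum_{\eta\in B\cap b}c_\eta h_\eta$$
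vanishes on $B\cap b$. Every row indexed by $\eta\in b$ satisfies $h_\eta|_a=T_ah_\eta$, so $z|_a=T_az$.

Now $z$ vanishes on $R\cap\alpha$, which is contained in $B\cap b$. By (T), $T_az$ is a combination of rows indexed by $\rho>\alpha$. So $z$ vanishes at every point of $a$ up to and including $\alpha$, and hence on all of $B$. This gives $\|h_\xi\|_B\le\frac12$. □

### 2.5. Proof of the main theorem: the generic space

**Proposition 2.10.** *Assume that a function with property* (U) *exists. Then $\mathbb S$ is ccc, and it forces the existence of a Banach space satisfying* (i) *and* (ii) *of Theorem 2.2.*

*Proof.* *Step 1: The chain condition.* Given $\aleph_1$ conditions, refine them so that their domains form a $\Delta$-system. There are only countably many possibilities for the size of a domain, the positions of the root in it, and the rational matrix. So we may assume that the conditions are pairwise twins. By Lemmas 2.8 and 2.9, two of them are compatible.

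*Step 2: The norm.* Let $G$ be generic. Its union is a triangular matrix $(h_\xi)$ on $\omega_2$. Let $(u_\eta)$ be the unit vectors of $c_{00}(\omega_2)$, and regard $h_\xi$ as the linear functional with $h_\xi(u_\eta)=h_\xi(\eta)$. Put
$$\|x\|=\sup_{\xi<\omega_2}|h_\xi(x)|.$$
For $p\in G$ let $X_p=\operatorname{span}\{u_\eta:\eta\in D_p\}$. By (2.5), every $x\in X_p$ satisfies
$$\|x\|=\max_{\eta\in D_p}|h_\eta(x)|,\qquad |h_\xi(x)|\le\tfrac45\|x\|\quad(\xi\notin D_p). \tag{2.11}$$
The matrix on $D_p$ is invertible. So $\|\cdot\|$ is a norm, and $x\mapsto(h_\eta(x))_{\eta\in D_p}$ is an isometry of $X_p$ onto $\ell_\infty(D_p)$.

Let $X$ be the completion. For $\xi<\eta$ we have $\|u_\eta-u_\xi\|\ge h_\eta(u_\eta-u_\xi)=1$. Hence $X$ has density $\aleph_2$.

*Step 3: The dual.* By Step 2, the map $\lambda\mapsto\sum\lambda_\xi h_\xi$ is an isometry of $\ell_1(\omega_2)$ onto a closed subspace $L$ of $X^*$. We show that $L=X^*$.

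Let $\|\varphi\|\le1$. For each $p\in G$ there is $\lambda^p$, supported in $D_p$, with $\|\lambda^p\|_1\le1$ and $\varphi=\sum\lambda^p_\xi h_\xi$ on $X_p$. Direct $G$ by extension. A subnet of $(\lambda^p)$ converges coordinatewise to some $\lambda\in\ell_1(\omega_2)$.

Fix $p_0\in G$, a vector $x\in X_{p_0}$, and a finite set $F\supset D_{p_0}$. For $p\in G$ with $p\le p_0$, formula (2.11) gives
$$\Big|\varphi(x)-\sum_{\xi\in F}\lambda^p_\xi h_\xi(x)\Big|\le\tfrac45\|x\|.$$
Pass to the limit along the subnet, and then let $F$ increase. We obtain $\|\varphi-\sum\lambda_\xi h_\xi\|\le\frac45$. So the unit ball of $X^*$ lies within distance $\frac45$ of $L$, and Riesz's lemma gives $L=X^*$.

*Step 4: Property* (ii). We first prove an exact version for rational data. Suppose that a condition $p$ forces $(\dot y_i,\dot\lambda_i)_{i<\omega_1}$ to be pairs of finitely supported rational vectors. For each $i$, choose $p_i\le p$ that decides the $i$-th pair as $(y_i,\lambda_i)$ and whose domain contains both supports.

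Refine as in Step 1, arranging also that the bijections between the twins carry $y_i$ to $y_j$ and $\lambda_i$ to $\lambda_j$. Choose $i<j$ by Lemma 2.8, and amalgamate $p_i$ and $p_j$ by Lemma 2.9. Multiply (2.6) by $\lambda_i(\xi)y_i(\eta)$ and sum over $\xi,\eta\in D_{p_i}$. With $\psi_l=\sum_\xi\lambda_l(\xi)h_\xi$, we find that the amalgam forces
$$5\psi_i(y_j)-6\psi_j(y_i)+\psi_i(y_i)=0. \tag{2.12}$$
By density, every such family in the extension has a pair $i<j$ satisfying (2.12).

Now let $(x_i,\varphi_i)$ and $\varepsilon$ be given. Pass to an uncountable subfamily with $\|x_i\|,\|\varphi_i\|\le K$. Choose $\delta>0$ with $12\delta(2K+\delta)<\varepsilon$. By Step 3, we can approximate $x_i$ and $\varphi_i$ within $\delta$ by $y_i$ and $\psi_i$ of the above form. Then
$$|\varphi_i(x_j)-\psi_i(y_j)|\le\delta(2K+\delta)\quad\text{for all }i,j.$$
So (2.12) implies (2.1). □

## 3. Support properties and compactly epi-Lipschitzian sets

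A convex set $C$ is CEL if and only if $C+K$ has nonempty interior for some compact convex set $K$ [3, Proposition 2.10]. We use the following part of [3, Theorem 2.5]. A closed convex set $C$ containing $0$ is CEL if and only if $\operatorname{span}C$ is closed and of finite codimension, and $C$ has nonempty interior in $\operatorname{span}C$.

Every relative boundary point of such a set is a proper support point; see [3, Theorem 3.2]. Whether a converse holds depends on the space.

**Proposition 3.1.** *For a Banach space $Z$, the following are equivalent.*

(i) *The space $Z$ has no support set.*

(ii) *Let $Y$ be any closed subspace of $Z$, and let $C\subset Y$ be nonempty, closed and convex, with closed affine hull $M$. Then $C$ is CEL in $Y$ if and only if $M$ has finite codimension in $Y$ and every boundary point of $C$ relative to $M$ is a proper support point.*

*In particular, it is consistent that* (ii) *holds in a space of density $\aleph_2$.*

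*Proof.* Assume (i), and translate so that $0\in C$. If $C$ is CEL, the two conditions follow from the quoted theorem and Hahn–Banach separation.

Conversely, suppose that they hold. By (i), there is a point in $\operatorname{qri}C$. It cannot lie on the relative boundary, so it is interior to $C$ in $M$. Hence $\operatorname{span}C=M$, and $C$ is CEL.

If (i) fails, take a support set $C$ containing $0$ and let $Y=\overline{\operatorname{span}}\,C$. Both conditions in (ii) hold. If $C$ were CEL in $Y$, it would have an interior point in $Y$. Such a point is not a proper support point, a contradiction. □

## 4. Convex functions and constrained optimization

Consider the problem of minimizing $g(x)+h(Ax)$, where $g$ and $h$ are proper convex functions and $A:X\to\mathbb R^n$ is continuous and linear. The generalized Slater condition of [2] is
$$A(\operatorname{qri}\operatorname{dom}g)\cap\operatorname{ri}\operatorname{dom}h\ne\emptyset. \tag{4.1}$$
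It can never hold when $g$ is the indicator function of a support set. In our space it reduces to a finite dimensional condition for every closed $g$, as it does in separable Banach spaces.

**Proposition 4.1.** *Let $X$ be a Banach space with property* (ii) *of Theorem 2.2, and let $g$ be a proper closed convex function on $X$. Then $\operatorname{qri}\operatorname{dom}g$ is dense in $\operatorname{dom}g$, and*
$$A(\operatorname{qri}\operatorname{dom}g)=\operatorname{ri}A(\operatorname{dom}g)$$
*for every continuous linear map $A:X\to\mathbb R^n$. Thus* (4.1) *holds if and only if $\operatorname{ri}A(\operatorname{dom}g)$ meets $\operatorname{ri}\operatorname{dom}h$.*

*Proof.* Property (ii) passes to $X\times\mathbb R$. Indeed, scalar components $s_i$ of the vectors and $t_i$ of the functionals contribute $5t_is_j-6t_js_i+t_is_i$ to (2.1). This is uniformly small on an uncountable subfamily whose pairs $(s_i,t_i)$ lie close enough to one point.

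By Lemma 2.6, there is $(x,r)\in\operatorname{qri}\operatorname{epi}g$. A functional properly supporting $\operatorname{dom}g$ at $x$ would properly support $\operatorname{epi}g$ at $(x,r)$. So $x\in\operatorname{qri}\operatorname{dom}g$.

Let $z\in\operatorname{dom}g$ and $0<t\le1$. A functional that attains its minimum over $\operatorname{dom}g$ at $tx+(1-t)z$ also attains it at $x$, and so is constant on $\operatorname{dom}g$. Hence $tx+(1-t)z\in\operatorname{qri}\operatorname{dom}g$, which proves density.

Every point of $\operatorname{ri}A(\operatorname{dom}g)$ can be written as $tAx+(1-t)Az$ with such $t$ and $z$. This gives one inclusion. For the other, the image of a quasi-relative interior point is not a proper support point of $A(\operatorname{dom}g)$. In finite dimensions it therefore lies in the relative interior. □
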